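\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}

\title[Rightmost eigenvalue of heavy-tailed chiral matrices]{A studentized Gumbel law and the exact tail condition for the rightmost eigenvalue of large chiral non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the rightmost eigenvalue of a chiral Dirac matrix whose two $(n+v)\times n$ blocks are independent and have i.i.d.\ complex entries. The entry variable $\xi$ satisfies $\E\xi=\E\xi^2=0$ and has tail index $\alpha>2$. If $\alpha\le8/3$, its law is assumed invariant under multiplication by $\ii$. We give an explicit transformation, computed from the moduli of the entries, under which the rightmost eigenvalue is asymptotically Gumbel. This holds for every $v=v_n\ge0$ and every $\alpha>2$, provided that $\PP(|\xi|>t)=t^{-\alpha+o(1)}$ when $\alpha<8/3$. For $n+v\asymp n^\beta$, and without this last proviso, we prove that the Gumbel law holds with the deterministic normalization of Ma and Meng if and only if
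\[
(t^4\log t)^{\frac{1+\beta}{1+2\beta}}\;\PP(|\xi|>t)\longrightarrow0 .
\]
When this expression and $(n+v)/n^\beta$ have positive finite limits, the limit is a Gumbel variable plus an independent compensated Poisson sum, which equals $+\infty$ with positive probability.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60F05.

\section{Introduction}

The eigenvalue of largest real part decides whether a large linear system is stable \cite{May}. For the complex Ginibre ensemble its fluctuations follow the Gumbel law \cite{Bender,CESX}. Cipolloni, Erd\H{o}s and Xu \cite{CEX} extended this to complex i.i.d.\ matrices with moments of sufficiently high order. Rates of convergence are studied in \cite{HuMa}, and large deviations of the spectral radius for sub-Gaussian entries in \cite{Han}.

For Hermitian matrices it is known exactly how far such universality reaches. The Tracy--Widom law holds if and only if $t^4\PP(|\xi|>t)\to0$, by Lee and Yin \cite{LeeYin} for Wigner matrices and by Ding and Yang \cite{DingYang} for covariance matrices. With heavier tails the largest entries create outliers \cite{ABP}. In the non-Hermitian i.i.d.\ model, a finite variance already excludes outliers \cite{BCG}. The edge therefore stays in place over a much wider range of entry laws, and one would like to know its fluctuations throughout that range.

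We study this question for the chiral model, which comes from quantum chromodynamics at non-zero chemical potential \cite{Osborn}. Let $v\ge0$ be an integer, which may depend on $n$, and put $m=n+v$. Let $\Phi$ and $\Psi$ be independent $m\times n$ matrices whose entries are independent copies of $\xi/\sqrt n$, and set
\[
\mathcal D=\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix}.
\]
Apart from $v$ zeros, the eigenvalues of $\mathcal D$ are $\pm\sigma_1,\dots,\pm\sigma_n$, where $\Re\sigma_i\ge0$ and the $\sigma_i^2$ are the eigenvalues of the cross-covariance matrix $\Psi^*\Phi$. For Gaussian $\xi$ this is the maximally non-Hermitian case $\tau=0$ of \cite{Osborn}. Put
\[
R_n=\Bigl(\frac nm\Bigr)^{1/4}\max_{1\le i\le n}\Re\sigma_i,\qquad
X_n=\sqrt{2s_n\log s_n}\,(R_n-1)-\gamma_n,
\]
where
\[
s_n=\frac{4nm}{n+m},\qquad \gamma_n=\frac12\log s_n-\frac54\log\log s_n-\log(2^{1/4}\pi).
\]

The Gaussian case is well understood. Akemann and Bender \cite{AB} found the edge statistics for fixed $v$, and the spectral radius was treated in \cite{CJQ,MaWang}. Ma and Meng \cite{MaMeng} proved that $X_n$ converges to the Gumbel law for arbitrary $v$, with a sharp Berry--Esseen bound and deviation estimates. These proofs start from the explicit eigenvalue density. They leave open which other entry laws give the same limit, how the answer depends on $v$, and what happens for the remaining laws.

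Throughout the paper we assume
\begin{equation}\label{A}
\begin{gathered}
\E\xi=\E\xi^2=0,\qquad \E|\xi|^2=1,\qquad \alpha:=\sup\{s:\E|\xi|^s<\infty\}\in(2,\infty],\\
\text{and, if $\alpha\le 8/3$, that $\ii\xi$ has the same law as $\xi$.}
\end{gathered}
\end{equation}
Let $\theta_1\ge\theta_2\ge\dots\ge\theta_{2nm}$ be the numbers $|\Phi_{ij}|^2/m$ and $|\Psi_{ij}|^2/m$. Their sum has mean $2$. Take Gamma variables $\Gamma_n,\Gamma_m$ of shapes $n,m$ and standard exponential variables $E_k$, all independent of each other and of $\mathcal D$. We write $\bE$ for the expectation over these auxiliary variables only, and define
\begin{equation}\label{Lambda}
W=\log\frac{\Gamma_n\Gamma_m}{nm}+\sum_{k=1}^{2nm}\theta_kE_k-2,\qquad
\Lambda_n(x)=\frac{\sqrt2}{\pi}\,\frac{\bE\,(W-x)_+^{1/2}}{x-\bE W}.
\end{equation}
We set $\Lambda_n(x)=\infty$ for $x\le\bE W$. Thus $\Lambda_n$ is a decreasing function computed from the observed entries, without knowledge of their law. Our main result is the following.

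\begin{thm}\label{main}
Assume \eqref{A}. If $\alpha<8/3$, assume also that $\PP(|\xi|>t)=t^{-\alpha+o(1)}$. Then, for every sequence $v=v_n\ge0$ and every $t\in\mathbb R$,
\[
\PP\bigl(-\log\Lambda_n(4\log R_n)\le t\bigr)\longrightarrow e^{-e^{-t}} .
\]
Moreover, $\sup_{x\in\mathbb R}\bigl|\PP(4\log R_n\le x)-\E\,e^{-\Lambda_n(x)}\bigr|\to0$.
\end{thm}

\begin{rmk}
In this range heavy tails do not destroy the Gumbel law. They make its location and scale random, and \eqref{Lambda} removes that randomness. The independence of $\Phi$ and $\Psi$ is used in the proof. We do not treat blocks that are merely uncorrelated, nor $\tau\ne0$, nor real entries.
\end{rmk}

The proof has three parts. First, the rows that contain a very large entry add to $\Psi^*\Phi$ a matrix of low rank whose square is almost zero. We show that it may be replaced by a random matrix for which the eigenvalues are exactly determinantal. Each large entry then appears as one exponential variable in $W$. This solvable ensemble is of the kind studied in \cite{ARRS,KK}, following Kostlan \cite{Kostlan}. Large perturbations of low rank were studied earlier by Tao \cite{Tao}, at a macroscopic distance from the edge.

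Second, we obtain resolvent bounds at the edge from the mean eigenvalue density of the solvable ensemble. For this we add one more rank-one perturbation and average over its phase, as in Cartan's identity in value distribution theory. No local law is needed.

Third, we replace all the other entries by Gaussian ones. We use Lindeberg's method \cite{Chatterjee}, with a smooth cut-off as in \cite{TaoVu} and the Bernoulli interpolation of \cite{KY}. The cut-off is an $\ell^p$ norm of the entries of the non-Hermitian resolvent, chosen so that it controls its own derivatives.

The same analysis decides when the deterministic normalization of \cite{MaMeng} is the right one. For $\beta\ge1$ put
\[
\alpha_\beta=\frac{4(1+\beta)}{1+2\beta}\in\Bigl(2,\frac83\Bigr].
\]

\begin{thm}\label{criterion}
Assume \eqref{A} and $n+v\asymp n^\beta$ for some $\beta\ge1$. The following are equivalent:
\begin{enumerate}
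\item $X_n$ converges weakly to the Gumbel law;
\item the sequence $(X_n)$ is tight;
\item $(t^4\log t)^{\alpha_\beta/4}\,\PP(|\xi|>t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{thm}

For $v=O(n)$ the condition reads $t^{8/3}(\log t)^{2/3}\PP(|\xi|>t)\to0$. Our last theorem describes the critical case and the case of heavier tails. Put $\delta_n=4/\sqrt{2s_n\log s_n}$.

\begin{thm}\label{heavy}
Assume \eqref{A}, and let $(n+v)/n^\beta$ have a limit in $(0,\infty)$ for some $\beta\ge1$.

{\rm(1)} Suppose that the expression in Theorem \ref{criterion}{\rm(3)} has a limit in $(0,\infty)$. Then $\alpha=\alpha_\beta$, and $K=\lim 2nm\,\PP(|\xi|^2>nm\delta_n)$ exists in $(0,\infty)$. Let $z_1>z_2>\cdots$ be a Poisson process with on average $Kz^{-\alpha/2}$ points above $z$. For every $t\in\mathbb R$,
\[
\PP(X_n\le t)\longrightarrow\E\bigl[\exp(-e^{\mathcal Z-t});\ z_1<1\bigr],
\]
where
\[
\mathcal Z=\lim_{\eta\downarrow0}\Bigl(\sum_{z_k>\eta}\log\frac1{1-z_k}-\frac{K\alpha}{\alpha-2}\,\eta^{1-\alpha/2}\Bigr).
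\]
In particular, the mass $1-e^{-K}$ escapes to $+\infty$.

{\rm(2)} Suppose that $\PP(|\xi|>t)$ is regularly varying and $\alpha<\alpha_\beta$. Then
\[
\frac{4\log R_n+2}{\theta_1}+\sum_{k\ge2}\log\Bigl(1-\frac{\theta_k}{\theta_1}\Bigr)+\frac12\log\frac{\pi\theta_1}2+\log\log\frac1{\theta_1}
\]
converges weakly to the Gumbel law.
\end{thm}

Section 2 states the lemmas on which the proofs rest. The theorems are proved in Section 3, and the longer proofs of lemmas are given in Section 4.

We use the following notation.

- $a_n\lesssim b_n$ and $a_n=O(b_n)$ mean $|a_n|\le Cb_n$; $a_n\asymp b_n$ means $a_n\lesssim b_n\lesssim a_n$; and $a_n\ll b_n$ means $a_n/b_n\to0$.

- ``With high probability'' means with probability $1-o(1)$.

- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. For an operator $A$ on a space of dimension $d$, $A^\circ=A-d^{-1}\Tr A$ is its traceless part.

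- We write $\lambda=e^{y/2+\ii\vartheta}$ with $|\vartheta|\le\pi$, so that $4\log\Re\sqrt\lambda=y+4\log\cos(\vartheta/2)$.

\section{Preliminaries}

In this section $\omega$ is a deterministic scale and $\theta=(\theta_1\ge\dots\ge\theta_r)$ is a deterministic list, possibly empty. Both depend on $n$. We assume that
\begin{equation}\label{H}
\begin{gathered}
n^{-1/2}\le\omega\le n^{-c_0},\qquad r=O(n^{3\ep}),\qquad \theta_k\ge\omega n^{-2\ep}\quad(k\le r),\\
\max(\theta_1,n^{-1/2})=\omega n^{o(1)},\qquad \sum_{k\le r}\theta_k^2\le\omega^2n^{o(1)},
\end{gathered}
\end{equation}
with $\theta_1=0$ if $r=0$. Here $c_0>0$ is fixed. A second constant $c_1\in(0,c_0/4)$ is fixed next, and then $\ep>0$ is taken small enough. The constant $C$ in $n^{C\ep}$ is always absolute. The lemmas hold for arbitrary sequences of data, and hence uniformly. We put $h=\sqrt{n\omega}$, so that $n^{1/4}\le h\le n^{1/2}$.

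Define
\[
W_\theta=\log\frac{\Gamma_n\Gamma_m}{nm}+\sum_{k\le r}\theta_kE_k,\qquad N_\theta(x)=\bE(W_\theta-x)_+^{1/2},\qquad
\Lambda_\theta(x)=\frac{\sqrt2\,N_\theta(x)}{\pi(x-\bE W_\theta)}.
\]
The variance of $W_\theta$ is $\varsigma^2\asymp n^{-1}+\sum\theta_k^2$. We call $x=x_n>\bE W_\theta$ an \emph{edge level} if $\Lambda_\theta(x)\asymp1$, and then write
\[
u=x-\bE W_\theta,\qquad \ell=-N_\theta(x)/N_\theta'(x).
\]
The number $\ell$ is the scale of the Gumbel fluctuations.

\begin{lem}\label{tail}
At an edge level, $\varsigma\ll u\lesssim\varsigma\log n$, $\ell\ll u$, $\ell=\omega n^{o(1)}$, and
\begin{equation}\label{tangent}
N_\theta(x+y)\le e^{-y/\ell}N_\theta(x)\qquad\text{for all }y\in\mathbb R.
\end{equation}
Moreover, $\Lambda_\theta(x+y)/\Lambda_\theta(x)\to1$ if $|y|\le\omega n^{-c}$ with $c>0$ fixed.
\end{lem}

Let $m'=m-r$. Let $\X$ and $\Y$ be independent $m'\times n$ and $n\times m'$ matrices with independent centred circular Gaussian entries of variances $1/n$ and $1/m$, respectively. We call an $n\times n$ matrix $B$ \emph{admissible} for $\theta$ if
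\begin{equation}\label{adm}
B=U(H+\Delta_1)V^*+U\Delta_2U^*,\qquad \|\Delta_1\|\le hn^{-c_1},\quad\|\Delta_2\|\le n^{-c_1},
\end{equation}
where $H=\operatorname{diag}(\sqrt{n\theta_k})$ and the $n\times2r$ matrix $J=[U\ V]$ has orthonormal columns.

We shall use the following criterion. Suppose that
\begin{equation}\label{near}
B=\sum_{k\le r}\bigl(1+O(n^{-2c_1})\bigr)\sqrt{n\theta_k}\,a_kb_k^*,\qquad
\|\operatorname{Gram}(a_1,\dots,a_r,b_1,\dots,b_r)-1\|\le n^{-1/2+4\ep}.
\end{equation}
Then $B$ is admissible. Indeed, orthonormalize first the $a_k$ and then the $b_k$. This gives $[a_k]=UT_1$ and $[b_k]=VT_2+UT_3$, where $T_1-1$, $T_2-1$ and $T_3$ are $O(n^{-1/2+C\ep})$. It remains to note that $hn^{-1/2}=\sqrt\omega$.

The next lemma provides the solvable ensemble.

\begin{lem}\label{solv}
Let $\theta'$ be a list of $r'\ge0$ positive numbers with $m'+r'\ge n$, and let $f$ be the density of
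\[
W'=\log\frac{\Gamma_n\Gamma_{m'+r'}}{nm}+\sum_{k\le r'}\theta_k'E_k .
\]
There is a random matrix $B^\star$, independent of $\X,\Y$ and equal to $0$ if $r'=0$, with the following properties.
\begin{enumerate}
\item The eigenvalues of $\Y\X+B^\star$ form a determinantal process with kernel
\[
\frac1{2\pi}\sum_{j=0}^{n-1}e^{-\ii j(\vartheta-\vartheta')}\sqrt{f_j(y)f_j(y')},\qquad f_j(y)=\frac{e^{-jy}f(y)}{\bE e^{-jW'}},
\]
with respect to $dy\,d\vartheta$.
\item If $P$ is the orthogonal projection onto the range of $B^\star$, then for each real $\phi$ the matrix $B^\star(1-P)+e^{\ii\phi}B^\star P$ has the law of $B^\star$.
\item If $\theta'$ satisfies \eqref{H}, then $B^\star$ is admissible for $\theta'$ with high probability.
\end{enumerate}
\end{lem}

The mean density of this process is $f(y)S(y)/(2\pi)$, where, by Jensen's inequality,
\begin{equation}\label{S}
S(y):=\sum_{j<n}\frac{e^{-jy}}{\bE e^{-jW'}}\le\frac1{1-e^{-(y-\bE W')}}\qquad(y>\bE W').
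\end{equation}

Consider the contour
\[
\mathcal C_x=e^{x/2}\Bigl(\{\lambda:\Re\sqrt\lambda=1,\ |\lambda|\le2\}\cup\{\lambda:|\lambda|=2\}\Bigr).
\]
Its complement has two bounded components. Let $\mathcal E_0(x)$ be the set of matrices all of whose eigenvalues lie in the component containing $0$. Let $\mathcal E_1(x)$ be the set of matrices with no eigenvalue on $\mathcal C_x$ and at least one in the other bounded component. The quantity $\max_j4\log\Re\sqrt{\lambda_j}$ is less than $x$ on $\mathcal E_0(x)$ and greater than $x$ on $\mathcal E_1(x)$.

\begin{lem}\label{gap}
Let $\theta'=\theta$ and let $x$ be an edge level. Then $\Y\X+B^\star$ belongs to $\mathcal E_0(x)$ with probability $e^{-\Lambda_\theta(x)}+o(1)$, and to $\mathcal E_1(x)$ with probability $1-e^{-\Lambda_\theta(x)}+o(1)$.
\end{lem}

\begin{proof}
Each $f_j$ is stochastically smaller than $f$, and a log-concave law has exponential tails on the scale of its standard deviation. Hence, with high probability, no eigenvalue has $y\ge1$.

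Restrict the kernel to $\{4\log\Re\sqrt\lambda>x\}$. The norm of the restricted operator is at most that of the restriction to $\{y>x\}$, which is $\max_j\int_x^\infty f_j\le\varsigma^2/u^2\to0$. The probability of finding no point is the Fredholm determinant, so it equals $\exp(-(1+o(1))\mathcal T)$, where $\mathcal T$ is the trace:
\[
\mathcal T=\frac1{2\pi}\int_0^\infty4\arccos(e^{-s/4})\,f(x+s)S(x+s)\,ds .
\]

For $j\le n/2$, Taylor's formula for the logarithms of the Laplace transforms gives $\bE e^{-j(W_\theta-\bE W_\theta)}\le e^{Cj^2\varsigma^2}$. Since $\varsigma,\ell\ll u\ll1$, it follows that $uS(x+s)\to1$ uniformly for $0\le s\le A\ell$, for any fixed $A$. By \eqref{S}, $uS(x+s)\le1+o(1)$ for all $s\ge0$. Also $4\arccos(e^{-s/4})\le2\sqrt{2s}$, and the ratio of the two sides tends to $1$ as $s\to0$. Finally, \eqref{tangent} gives
\[
\int_{A\ell}^\infty\sqrt s\,f(x+s)\,ds\le\sqrt2\,N_\theta(x+A\ell/2)\le\sqrt2\,e^{-A/2}N_\theta(x).
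\]
Therefore $\mathcal T=(1+o(1))\Lambda_\theta(x)$.
\end{proof}

We next bound the logarithmic potential for perturbations whose square is zero. Fix an edge level $x$ and put $\theta_*=\ell/\log^3n$. Let $\mathfrak B$ be the class of matrices $B$ with $B^2=0$ and rank at most $r+1$ whose $r+1$ largest singular values, in some order, are bounded by
\[
(1+n^{-5\ep})\sqrt{n\theta_1},\ \dots,\ (1+n^{-5\ep})\sqrt{n\theta_r},\ \sqrt{n\theta_*}.
\]
For $B\in\mathfrak B$ set
\[
\mathcal U_B(\lambda)=\E\log\bigl|\det\bigl(1-(\Y\X+B)/\lambda\bigr)\bigr|,\qquad
\mathcal O=\{\lambda:|\lambda|\le3,\ y\ge x-2\ell+\vartheta^2/20\}.
\]

\begin{lem}\label{pot}
Uniformly in $B\in\mathfrak B$, we have $\mathcal U_B\ge0$ and $\int_{\mathcal O}\mathcal U_B\,d^2\lambda\lesssim\ell^2$. The mean number of eigenvalues of $\Y\X+B$ in $\mathcal O$ is $O(1)$.
\end{lem}

For any $n\times n$ matrix $B$, let $G=(\Y\X+B-\lambda)^{-1}$ and
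\begin{equation}\label{lin}
\mathcal L(\lambda)=\begin{pmatrix}B-\lambda&\Y\\ \X&-1\end{pmatrix},\qquad\text{so that}\qquad
\mathcal L^{-1}=\begin{pmatrix}G&G\Y\\ \X G&\X G\Y-1\end{pmatrix}.
\end{equation}
Put $n_i=n$ for the first $n$ indices and $n_i=m$ for the others. For $2<p\le3$ and a contour $\mathcal C$, define
\[
g_{ij}=\sqrt{n_j}\,(\mathcal L^{-1})_{ij},\qquad
\|g\|_{p,\mathcal C}^p=\sum_{i,j}\frac1{n_in_j}\sup_{\lambda\in\mathcal C}|g_{ij}(\lambda)|^p .
\]

\begin{lem}\label{res}
Let $x$ be an edge level and fix $\eta\in(0,1)$. There is $x'\in[x-\eta\ell,x]$ such that the following hold with $\mathcal C=\mathcal C_{x'}$, uniformly over admissible $B$.
\begin{enumerate}
\item $\Y\X+B$ belongs to $\mathcal E_0(x')$ with probability $e^{-\Lambda_\theta(x')}+o(1)$, and to $\mathcal E_1(x')$ with probability $1-e^{-\Lambda_\theta(x')}+o(1)$.
\item With high probability, $\sup_{\mathcal C}\|(\Y\X-\lambda)^{-1}\|\le n$.
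\item If $m\le n^{O(1)}$ and $\omega^{1/2}n^{1/2-1/p}\le1$, then with high probability
\[
\|g\|_{p,\mathcal C}\le n^{o(1)}\omega^{-1/2}+n^{C\ep}m^{1/2-1/p}.
\]
\end{enumerate}
\end{lem}

It matters that the first term in (3) carries no factor $n^{C\ep}$. The last lemma is the comparison principle. A one-sided inequality is enough, because we apply it to both $\mathcal E_0$ and $\mathcal E_1$.

\begin{lem}\label{comp}
Let $m\le n^{O(1)}$, $2<p\le3$, $|x|\le1$ and $\mathcal E\in\{\mathcal E_0(x),\mathcal E_1(x)\}$, and let $B$ be any deterministic matrix. Suppose that $\E\zeta=\E\zeta^2=0$, $\E|\zeta|^2=1$, $D\ge1$, and
\begin{equation}\label{small}
(nm)^{1-p/2}D^p\,\E|\zeta|^p\le n^{-c}
\end{equation}
for a fixed $c>0$. Let $\widetilde\X,\widetilde\Y$ have the shapes of $\X,\Y$, with independent entries distributed as $\zeta/\sqrt n$ and $\bar\zeta/\sqrt m$. Then
\[
\PP(\widetilde\Y\widetilde\X+B\in\mathcal E)\ge\PP\bigl(\Y\X+B\in\mathcal E,\ \|g\|_{p,\mathcal C_x}\le D\bigr)-o(1).
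\]
\end{lem}

\section{Proof of Theorems}

We return to the random weights $\theta_1,\dots,\theta_{2nm}$. Put
\[
L_n=4\log R_n,\qquad \omega=\max\bigl(n^{-1/2},(nm)^{2/\alpha-1}\bigr),\qquad \bar F(t)=\PP(|\xi|>t).
\]
All three theorems follow from the next proposition, which needs no regularity of $\bar F$.

\begin{prop}\label{core}
Assume \eqref{A}. Let $\mathcal A_n=\{\theta_1\ge\omega'\}$ for a deterministic $\omega'=\omega n^{o(1)}$. If $\omega=n^{-1/2+o(1)}$, one may instead take $\mathcal A_n$ to be the whole probability space. Then, for every $t>0$,
\begin{gather*}
\PP(\Lambda_n(L_n)\ge t,\ \mathcal A_n)-e^{-t}\PP(\mathcal A_n)\to0,\\
\sup_x\bigl|\PP(L_n\le x,\ \mathcal A_n)-\E[e^{-\Lambda_n(x)};\mathcal A_n]\bigr|\to0 .
\end{gather*}
\end{prop}

\begin{proof}
By passing to subsequences, we may assume that $\log m/\log n\to\beta\in[1,\infty]$.

\emph{Step 1: parameters.} We choose an exponent $p\in(2,3)$ and a threshold $T\le\infty$. Let $\xi_T$ have the law of $\xi$ given $|\xi|\le T$, and let $\kappa=\E|\xi_T|^2\le1$. We require that, for small $\ep$ and some $c>0$ depending on $\ep$,
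\begin{equation}\label{par}
\begin{gathered}
(nm)^{1-p/2}\,\E|\xi_T|^p\,\bigl(\omega^{-1/2}+n^{C\ep}m^{1/2-1/p}\bigr)^p\le n^{-c},\\
\omega^{1/2}n^{1/2-1/p}\le1,\qquad 1-\kappa\le\omega n^{\ep},\qquad \E\xi_T=\E\xi_T^2=0.
\end{gathered}
\end{equation}

Suppose first that $(1+\beta)(1-2/\alpha)>1/2$. Then $\omega=n^{-1/2}$ for large $n$. Take $T=\infty$, and take $p<\min(\alpha,3)$ with $(1+\beta)(1-2/p)>1/2$. Then \eqref{par} holds. In this case $\PP(\theta_1\ge\omega')\to0$, so we need only consider the whole space as $\mathcal A_n$.

Otherwise $\beta<\infty$, $\alpha\le8/3$ and $\omega=(nm)^{2/\alpha-1}n^{o(1)}$. Hence
\[
\frac{\log(\omega^{1/2}m^{1/2-1/p})}{\log n}\longrightarrow\frac1\alpha-\frac12+\beta\Bigl(\frac1\alpha-\frac1p\Bigr).
\]
Take $p>\alpha$ so close to $\alpha$ that this limit is negative, and put $T=n^{-\ep}\sqrt{nm\omega}$. For small $\ep$, the term $\omega^{-1/2}$ dominates the bracket in \eqref{par}. Since $\bar F(t)\le t^{-\alpha+o(1)}$, we have $\E|\xi_T|^p\le T^{p-\alpha+o(1)}$ and $1-\kappa\le T^{2-\alpha+o(1)}\le\omega n^\ep$. So the first expression in \eqref{par} is at most $n^{-(p-\alpha)\ep+o(1)}$. The last condition follows from the symmetry in \eqref{A}.

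\emph{Step 2: the large entries.} Call an entry of $\sqrt n\,\Phi$ or $\sqrt n\,\Psi$ \emph{large} if its modulus exceeds $T$. Let $r$ be the number of large entries, and let $\theta=(\theta_1,\dots,\theta_r)$. We have $\E r\le n^{8\ep/3+o(1)}$. For $2<s<\min(\alpha,4)$,
\[
\E\Bigl(\sum_k\theta_k^2\Bigr)^{s/4}\le\E\sum_k\theta_k^{s/2}\lesssim(nm)^{1-s/2}.
\]
Therefore, outside an event of probability $o(1)$, the list $\theta$ satisfies \eqref{H} on $\mathcal A_n$, with $c_0=\min(1/2,2-4/\alpha)$. With high probability, no two large entries share a row index or a column index. We condition on the positions and values of the large entries, assuming these properties. The other entries are then independent copies of $\xi_T$.

Let $\phi_k^*$ and $\psi_k^*$ be the rows of $\sqrt n\,\Phi$ and $\sqrt n\,\Psi$, numbered so that the $k$-th large entry lies in row $k$. Then
\[
\kappa^{-1}\sqrt{n/m}\;\Psi^*\Phi=\widetilde\Y\widetilde\X+B,\qquad B=\frac1{\kappa\sqrt{nm}}\sum_{k\le r}\psi_k\phi_k^* .
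\]
Here $\widetilde\X,\widetilde\Y$ are as in Lemma \ref{comp} with $\zeta=\xi_T/\sqrt\kappa$, and they are independent of $B$.

We claim that $B$ is admissible with high probability. Let $w$ be one of the $2r$ vectors $\phi_k,\psi_k$. Let $A_w$ be the squared modulus of its large entry, or $0$ if it has none. Since $\alpha>2$, the von Bahr--Esseen inequality gives $\|w\|^2=(A_w+n)(1+O(n^{-c_2}))$ with probability $1-O(n^{-c_2})$, where $c_2>0$ depends only on $\alpha$. For two different vectors,
\[
\E|w^*w'|^2\le A_w+A_{w'}+n\le(A_w+n)(A_{w'}+n)/n .
\]
A nonzero $A_w$ equals some $nm\theta_k\ge n^{3/2-2\ep}$. A union bound and Markov's inequality now give \eqref{near}, if $c_1$ is small enough in terms of $\alpha$. This proves the claim.

\emph{Step 3: comparison.} Let $x$ be an edge level for $\theta$, and take $x'$ from Lemma \ref{res}. We show that, for $\mathcal E=\mathcal E_0(x')$ or $\mathcal E_1(x')$ and any admissible $B$,
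\begin{equation}\label{onesided}
\PP(\widetilde\Y\widetilde\X+B\in\mathcal E)\ge\PP(\Y\X+B\in\mathcal E)-o(1).
\end{equation}
If $\beta<\infty$, this follows from Lemma \ref{res}(3), Lemma \ref{comp} and \eqref{par}.

If $\beta=\infty$, then $r=0$. Let $\mathcal E'$ be the set of matrices in $\mathcal E$ whose resolvent has norm at most $n$ on $\mathcal C_{x'}$. The $1/(2n)$-neighbourhood of $\mathcal E'$ lies in $\mathcal E$. By mollification there is a function $F$ with $1_{\mathcal E'}\le F\le1_{\mathcal E}$ whose first three derivatives are $n^{O(1)}$. Each of $\widetilde\Y\widetilde\X$ and $\Y\X$ is a sum of $m$ independent centred rank-one matrices, and the covariances of the summands agree. Replacing the summands one at a time changes $\E F$ by at most $n^{O(1)}m^{1-p/2}\to0$. With Lemma \ref{res}(2), this gives \eqref{onesided}.

By \eqref{onesided} and Lemma \ref{res}(1), the conditional probability of $\{L_n-2\log\kappa\le x'\}$ is $e^{-\Lambda_\theta(x')}+o(1)$. By \eqref{tangent},
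\[
\Lambda_\theta(x)\le\Lambda_\theta(x')\le(e^\eta+o(1))\Lambda_\theta(x).
\]
Let $x_t$ solve $\Lambda_\theta(x_t)=t$. Apply the above at $x_t$ and at $x_{te^{-2\eta}}$. The two resulting levels $x'$ lie on opposite sides of $x_t$. Letting $\eta\to0$, we obtain
\begin{equation}\label{cond}
\PP(L_n\le x_t+2\log\kappa\mid\text{large entries})\longrightarrow e^{-t}.
\end{equation}

\emph{Step 4: the small weights.} By \eqref{par}, $\E\sum_{k>r}\theta_k^{p/2}\lesssim\omega^{p/2}n^{-c}$. The von Bahr--Esseen and Markov inequalities give $c'>0$ such that, with high probability,
\[
\Bigl|\sum_{k>r}\theta_k-2\kappa\Bigr|+\Bigl(\sum_{k>r}\theta_k^2\Bigr)^{1/2}\le\omega n^{-c'} .
\]
Also $\kappa-1-\log\kappa=O(\omega^2n^{2\ep})$. After decreasing $c'$, the variable $W-W_\theta-2\log\kappa$ thus has mean and standard deviation $O(\omega n^{-c'})$ under $\bE$. Its law is log-concave, so it is bounded by $\omega n^{-c'/2}$ outside an event of auxiliary probability smaller than any power of $n$. Since $N_\theta(x_t)\gtrsim n^{-1/2}$, Lemma \ref{tail} yields $\Lambda_n(x_t+2\log\kappa)\to t$ in probability.

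Combine this with \eqref{cond}, for $t$ in an arbitrarily fine finite grid. Since $\Lambda_n$ is monotone and $\mathcal A_n$ is determined by the large entries, both assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
If $\alpha\ge8/3$, then $\omega=n^{-1/2}$ and we take $\mathcal A_n$ to be the whole space. If $\alpha<8/3$, the assumption on $\bar F$ gives $\theta_1\ge(nm)^{2/\alpha-1-o(1)}$ with high probability. For those $n$ with $\omega>n^{-1/2}$ we have $m\le n^{O(1)}$, so we can choose $\omega'$ with $\PP(\mathcal A_n)\to1$. For the other $n$ we again take the whole space. \qed

\subsection{Proof of Theorem \ref{criterion}}
The event $\{X_n\le t\}$ equals $\{L_n\le x_n(t)\}$, where $x_n(t)=\delta_n(\gamma_n+t+o(1))$. We first evaluate $\Lambda_n(x_n(t))$.

Let $W_0,N_0,\Lambda_0$ correspond to the empty list. By Stirling's formula, the density of $\log(\Gamma_k/k)$ is $1+o(1)$ times the $N(0,1/k)$ density on $|y|\le k^{-1/2}\log n$, uniformly in $k\ge n$. The remaining mass is at most $e^{-c\log^2n}$. Since $1/n+1/m=4/s_n$, a Gaussian integral gives
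\[
\Lambda_0(4w)=(1+o(1))\frac{e^{-2s_nw^2}}{16\pi s_nw^{5/2}}\qquad\text{for }w\asymp\sqrt{\log n/n},
\]
in agreement with the trace computed in \cite{MaMeng}. It follows that
\begin{equation}\label{gauss}
\Lambda_0(x_n(t))\to e^{-t},\qquad \frac{N_0(x_n(t)-\delta_ny)}{N_0(x_n(t))}\to e^y,
\end{equation}
locally uniformly in $t$ and $y$. By log-concavity of $N_0$, the last ratio is $O(e^{(1+\eta)y_+})$ on the whole line, for each fixed $\eta>0$.

Put $z_k=\theta_k/\delta_n$ and $\Sigma_n=\sum_kz_k-2/\delta_n$. We record two deterministic facts, with $\eta,A>0$ fixed.

(a) \emph{If $z_1\le1-\eta$ and $|\Sigma_n|+\sum z_k^2\le A$, then}
\[
\log\Lambda_n(x_n(t))=-t+\Sigma_n-\sum_k\bigl(z_k+\log(1-z_k)\bigr)+o(1).
\]
Indeed, $W=W_0+\delta_nZ$ with $Z=\Sigma_n+\sum z_k(E_k-1)$, and $\bE e^{(1+\eta)Z}$ is bounded. So \eqref{gauss} gives $\Lambda_n(x_n(t))=(1+o(1))e^{-t}\,\bE e^Z$.

(b) \emph{If $z_1\ge1+\eta$, $\theta_1\to0$ and $|\sum\theta_k-2|+(\sum\theta_k^2)^{1/2}\le A\theta_1$, then $\Lambda_n(x_n(t))\to\infty$.}

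To see this, write $x=x_n(t)$. By Chebyshev's inequality, $\sum_{k\ge2}\theta_kE_k-2\ge-A'\theta_1$ with probability at least $1/2$, where $A'$ depends only on $A$. Restricting also to $E_1\ge A'+y$, we get
\[
\bE(W-x)_+^{1/2}\gtrsim e^{-y}N_0(x-y\theta_1)\qquad(y\ge0).
\]
Moreover, $x-\bE W\le(1+A)\max(x,\theta_1)$. If $\theta_1\le x$, then \eqref{gauss} gives $\liminf\Lambda_n(x)\ge ce^{\eta y}$ for every $y\ge0$. If $\theta_1>x$, the choice $y=3$ gives $\Lambda_n(x)\gtrsim\theta_1^{-1/2}$. This proves (b).

\emph{(3) implies (1).} Under (3) we have $\alpha\ge\alpha_\beta$, so $\omega\asymp n^{-1/2}$. With $b=\sqrt{nm\delta_n}$ one checks that $(b^4\log b)^{\alpha_\beta/4}\asymp nm$. Since $2<\alpha_\beta<4$, integrating the tail bound gives
\[
nm\,\E\min(|\xi/b|^2,|\xi/b|^4)\to0 .
\]
Split the $z_k$ at $1$, and use first moments above $1$ and second moments below. This shows that $\Sigma_n\to0$ and $\sum z_k^2\to0$ in probability. By (a), $\Lambda_n(x_n(t))\to e^{-t}$ in probability, and Proposition \ref{core} gives (1).

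Clearly (1) implies (2).

\emph{(2) implies (3).} Suppose that (3) fails, so that $\alpha\le\alpha_\beta$. Then there is a sequence $t\to\infty$ along which
\begin{equation}\label{peak}
(t^4\log t)^{\alpha_\beta/4}\bar F(t)\gtrsim1,\qquad \bar F(t)=t^{-\alpha+o(1)} .
\end{equation}
If $\alpha=\alpha_\beta$, this comes from the failure of (3). If $\alpha<\alpha_\beta$, it comes from the definition of $\alpha$.

We improve the sequence by the classical device of P\'olya peaks. Fix $\alpha_-\in(2,\alpha)$. For a term $t_*$ of the sequence, put $w(s)=\min((s/t_*)^3,(s/t_*)^{\alpha_-})$, and choose $t$ with $w(t)\bar F(t)\ge\frac12\sup w\bar F$. Then $\bar F(t)\ge\bar F(t_*)/(2w(t))$. Since $\alpha_-<\alpha\le\alpha_\beta<3$, this shows that the new sequence tends to infinity and still satisfies \eqref{peak}. In addition,
\begin{equation}\label{polya}
\bar F(st)\le2\max(s^{-3},s^{-\alpha_-})\bar F(t)\qquad(s>0).
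\end{equation}

Choose $n=\lfloor(c_3/\bar F(t))^{1/(1+\beta)}\rfloor$ and $\omega'=t^2/(nm)$, where $c_3>0$ is a small constant. Then $nm\bar F(t)\asymp c_3$. By \eqref{peak}, we have $\omega'=\omega n^{o(1)}$ and $(\omega')^2\gtrsim c_3^{-4/\alpha_\beta}\delta_n^2$, with an implied constant independent of $c_3$. Fix $c_3$ so that $\omega'\ge2\delta_n$.

The event $\mathcal A_n=\{\theta_1\ge\omega'\}$ has probability at least some $c>0$. By \eqref{polya},
\[
nm\,\E\min(|\xi/t|^2,|\xi/t|^4)\lesssim1,
\]
so $(\sum\theta_k-2)/\omega'$ and $\sum(\theta_k/\omega')^2$ are tight. By (b), for each fixed $s$ we have $\Lambda_n(x_n(s))\to\infty$ in probability on $\mathcal A_n$. Proposition \ref{core} then gives $\liminf\PP(X_n>s)\ge c$ along this subsequence, for every $s$. Hence $(X_n)$ is not tight. \qed

\subsection{Proof of Theorem \ref{heavy}}
We use a standard limit theorem for i.i.d.\ nonnegative variables with a regularly varying tail of index $\alpha/2\in(1,2)$; see \cite[Chapters 6 and 7]{Resnick}. On the scale of the maximum, the order statistics converge to a Poisson process. Jointly with them, the sum of squares converges to the sum of squares of the Poisson points, and the centred sum converges to their compensated sum.

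(1) The existence of $K$ follows from the relation between $b$ and $nm$ used above. The numbers $\theta_k/\delta_n$ converge to the stated Poisson process, whose largest point is almost surely different from $1$. By (a) and (b), $\Lambda_n(x_n(t))$ converges in law to the variable equal to $e^{\mathcal Z-t}$ on $\{z_1<1\}$ and to $\infty$ otherwise. Since $\omega\asymp n^{-1/2}$, Proposition \ref{core} gives the result.

(2) Here $\theta_1\ge n^{-1/2+c}$ with high probability. Put $\rho_k=\theta_k/\theta_1$. The quantities $\sum\rho_k^2$ and $(1-\rho_2)^{-1}$ are tight. For $x=\bE W+w\theta_1$,
\[
W-x=\theta_1(E_1-w-1+Z),\qquad Z=\frac{W_0-\bE W_0}{\theta_1}+\sum_{k\ge2}\rho_k(E_k-1).
\]
We have $\bE(E_1-y)_+^{1/2}\le\frac{\sqrt\pi}2e^{-y}$, with equality for $y\ge0$. When the tight quantities above are bounded, $e^Z$ is uniformly integrable under $\bE$. Hence, for $w\to\infty$,
\[
-\log\Lambda_n(x)=w+1+\log w+\tfrac12\log(2\pi\theta_1)+\sum_{k\ge2}\bigl(\rho_k+\log(1-\rho_k)\bigr)+o(1)
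\]
in probability. Since $\bE W_0=O(1/n)$, we also have $w+1+\sum_{k\ge2}\rho_k=(x+2)/\theta_1+o(1)$.

Now choose $x$ so that the expression in the theorem, with $x$ in place of $4\log R_n$, equals $t$. Then $w=(\frac12+o(1))\log(1/\theta_1)$, and so $-\log\Lambda_n(x)\to t$ in probability. Theorem \ref{main} and the monotonicity of $\Lambda_n$ finish the proof. \qed

\section{Proofs of Lemmas}

\begin{proof}[\bf Proof of Lemma \ref{tail}]
The summands of $W_\theta$ have log-concave densities, and convolution preserves log-concavity. Hence the density of $W_\theta$ and the function $N_\theta$ are log-concave. This gives \eqref{tangent}.

Every subsequence has a further subsequence along which $(W_\theta-\bE W_\theta)/\varsigma$ converges in law to $a_0\mathcal N+\sum_{k\ge1}a_k(E_k-1)$. Here $\mathcal N$ is an independent standard normal variable, $a_k\ge0$, and $\sum_{k\ge0}a_k^2=1$. Such a limit is unbounded above. So, for every fixed $A>0$,
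\[
\Lambda_\theta(\bE W_\theta+A\varsigma)\gtrsim\varsigma^{-1/2}\to\infty .
\]
Therefore $u\gg\varsigma$.

Exponential tails give $u\asymp N_\theta(x)\lesssim\sqrt\varsigma\,e^{-cu/\varsigma}$, whence $u\lesssim\varsigma\log n$. Taking $y=-u$ in \eqref{tangent}, and using $N_\theta(\bE W_\theta)\gtrsim\sqrt\varsigma$, we get $u/\ell\gtrsim\log n$. Thus $\ell\ll u$ and $\ell\lesssim\varsigma\le\omega n^{o(1)}$.

For the lower bound on $\ell$, the lack of memory of $E_1$ gives $N_\theta(x+\theta_1)\ge e^{-1}N_\theta(x)$. By \eqref{tangent}, $\ell\ge\theta_1$. Next, the density $\varphi(s)\propto e^{n(s-e^s)}$ of $\log(\Gamma_n/n)$ satisfies $\varphi(s+n^{-1/2})\ge n^{-2}\varphi(s)$ for $s\le n^{-1/2}\log n$. The other values of $s$ contribute $O(e^{-c\log^2n})$ to $N_\theta(x)$, while $N_\theta(x)\gtrsim n^{-1/2}$. Hence $N_\theta(x+n^{-1/2})\ge\frac12n^{-2}N_\theta(x)$, and $\ell\gtrsim n^{-1/2}/\log n$. By \eqref{H}, $\ell=\omega n^{o(1)}$.

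For $y\le0$, the last assertion follows from \eqref{tangent}. For $y>0$, fix $\eta\in(0,1)$ and let $\Lambda_\theta(x_1)=(1-\eta)\Lambda_\theta(x)$. The case already proved, applied at $x_1$, gives $\Lambda_\theta(x_1-y)<\Lambda_\theta(x)$ for large $n$. Hence $x+y<x_1$, and $\Lambda_\theta(x+y)\ge(1-\eta)\Lambda_\theta(x)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{solv}]
Put $\bar m=m'+r'$. Let $\bar\X,\bar\Y$ be defined like $\X,\Y$, with $\bar m$ in place of $m'$ and the same variances. Take independent standard complex Gaussian vectors $w_k\in\C^{\bar m}$ and Gamma variables $\Gamma^{(k)}$ of shape $1/\theta'_k$. Set
\[
A_k=\bigl(1+w_kw_k^*/\Gamma^{(k)}\bigr)^{1/2},\qquad A=A_{r'}\cdots A_1,\qquad M=\bar\Y A\bar\X .
\]
Then
\begin{equation}\label{AA}
A^*A=1+\sum_k\tilde w_k\tilde w_k^*/\Gamma^{(k)},\qquad \tilde w_k=(A_{k-1}\cdots A_1)^*w_k .
\end{equation}
So $A$ has $m'$ singular values equal to $1$. Call the others $d_1\ge\dots\ge d_{r'}$. By unitary invariance, $M$ has the law of $\Y\X+B^\star$, where $B^\star=\sum d_ka_kb_k^*$. Here $a_k,b_k\in\C^n$ are independent Gaussian vectors with entry variances $1/m$ and $1/n$. Given the $a_k$, the components of the $b_k$ in their span may be multiplied by a common phase without changing the law. This proves (2).

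To prove (1), write successive QR decompositions with positive diagonals:
\[
\bar\X=Q_0T_0,\qquad A_kQ_{k-1}=Q_kT_k,\qquad \bar\Y Q_{r'}=Q_{r'+1}T_{r'+1}.
\]
By invariance, the $n\times n$ triangular factors are independent. Index their diagonals by $j=0,\dots,n-1$. By Bartlett's decomposition, the squared diagonal entries of $T_0$ and $T_{r'+1}$ are independent, with the laws of $\Gamma_{\bar m-j}/n$ and $\Gamma_{n-j}/m$. For $1\le k\le r'$, the leading minors of $T_k^*T_k$ have the joint law of $1+(E_1+\dots+E_{j+1})/\Gamma^{(k)}$. By the beta--gamma algebra, the logarithms of the squared diagonal entries of $T_k$ are independent exponential variables of rates $1/\theta_k'+j$.

In each case, the law of the logarithm for index $j$ is the law for index $0$ tilted by $e^{-jy}$. So the squared diagonal entries $t_j$ in the QR decomposition of $M$ are independent, and $\log t_j$ has density $f_j$.

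The matrix $M$ has a density $\varrho$ that is invariant under left and right multiplication by unitary matrices. Let $I(t)=\int\varrho(\operatorname{diag}(\sqrt{t_j})+Z)\,dZ$, where $Z$ ranges over strictly upper triangular matrices. By the Jacobian of the QR decomposition, $(t_j)$ has density proportional to $I(t)\prod t_j^{n-1-j}$. Hence $I(t)\propto\prod t_j^{-n}f(\log t_j)$. By the Jacobian of the Schur decomposition, the eigenvalues have density proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|^2\;I(|\lambda_0|^2,\dots,|\lambda_{n-1}|^2).
\]
The monomials are orthogonal for a radial weight, and (1) follows.

For (3), the following hold with high probability:
\begin{itemize}
\item $\theta_k'\Gamma^{(k)}=1+O(\sqrt\omega\,n^{C\ep})$ for all $k$;
\item the Gram matrix of the $w_k/\sqrt{\bar m}$ is $1+O(n^{-1/2+C\ep})$;
\item the projection of each $w_k$ onto the span of $w_1,\dots,w_{k-1}$ has norm at most $n^{C\ep}$.
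\end{itemize}
The matrices $A_1,\dots,A_{k-1}$ act as the identity on the orthogonal complement of that span. Induction on $k$, using \eqref{AA} for the partial products, therefore gives $\|A_{k-1}\cdots A_1\|^2\le1+8\bar m\sum\theta_j'$ and $\|\tilde w_k-w_k\|\le\sqrt{\bar m\omega}\,n^{C\ep}$. So the Gram matrix of the $\tilde w_k/\sqrt{\bar m}$ is $1+O(\sqrt\omega\,n^{C\ep})$. The min--max principle yields $d_k^2=m\theta_k'(1+O(n^{-2c_1}))$. Gaussian concentration for the $a_k$ and $b_k$ now gives \eqref{near}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{pot}]
For an arbitrary matrix $B$, let $\lambda_j$ be the eigenvalues of $\Y\X+B$ and put
\[
\mathcal V_B(y)=\E\sum_j\log^+(|\lambda_j|e^{-y/2})\ge0 .
\]
By Jensen's formula, this is the average of $\E\log|\det(1-(\Y\X+B)/\lambda)|$ over the circle $|\lambda|^2=e^y$. Hence $\mathcal V_B(y)$ is plurisubharmonic in $B$.

A matrix with $B^2=0$ is determined up to unitary conjugation by its singular values. This has two consequences. First, the law of the spectrum of $\Y\X+B$ is rotation invariant, so $\mathcal U_B(\lambda)=\mathcal V_B(y)$. Second, $\mathcal V_B$ is nondecreasing in each singular value, because a radial subharmonic function on $\C$ is nondecreasing.

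Apply Lemma \ref{solv} to the list $\theta'$ consisting of the numbers $(1+n^{-4\ep})\theta_k$ and of $2\theta_*$. The matrix $B^\star(1-P)$ has square zero. By \eqref{adm}, with high probability its singular values dominate those of every $B\in\mathfrak B$. Lemma \ref{solv}(2) and the sub-mean-value inequality give
\[
\mathcal V_B(y)\le2\,\E\mathcal V_{B^\star(1-P)}(y)\le2\,\E\mathcal V_{B^\star}(y)\le S(y)\,\bE(W'-y)_+ .
\]

We can couple $W'$ and $W_\theta$ so that $W'-W_\theta$ is a sum of exponential variables whose means add up to at most $3\theta_*+1/m$. This difference exceeds $\ell$ with probability $O(e^{-c\log^2n})$. By \eqref{S}, for $y\ge x-3\ell$,
\[
\mathcal V_B(y)\lesssim u^{-1}\bE(W_\theta+\ell-y)_++n^{-9}.
\]
For $w\ge x-3\ell$, we now use \eqref{tangent} and $N_\theta(x)\asymp u$ to get
\[
\mathcal I(w):=\int_{-\pi}^\pi\mathcal V_B\Bigl(w+\frac{\vartheta^2}{20}\Bigr)d\vartheta
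\lesssim\frac1u\int_0^\infty N_\theta(w-\ell+s)\,ds+n^{-9}\lesssim\ell e^{(x-w)/\ell}+n^{-9}.
\]
Integrating over $x-2\ell\le w\le3$ proves the bound on $\int_{\mathcal O}\mathcal U_B$.

The mean number of eigenvalues with $|\lambda|^2\ge e^y$ is at most $2\mathcal V_B(y-\ell)/\ell$. By rotation invariance, the mean number in $\mathcal O$ is therefore $O(\mathcal I(x-3\ell)/\ell)=O(1)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{res}]
We begin with standard facts about a Haar unitary matrix $O$ of size $d\ge n/2$. For $\|a\|,\|b\|\le1$ and $q\ge2$,
\begin{equation}\label{haar}
\|b^*O^*A^\circ Oa\|_{L^q}\le Cq\,\frac{\|A^\circ\|_{\HS}}d,\qquad
\bigl\|\,\|AOa\|\,\bigr\|_{L^q}\le Cq\,\frac{\|A\|_{\HS}}{\sqrt d}.
\end{equation}
In the second bound $A$ may be rectangular. To obtain these, reduce to $a=b$ by polarization, write $Oa$ as a normalized Gaussian vector, and use the moment bounds for Gaussian quadratic forms. By Markov's inequality, the same bounds hold for the random variables themselves, with $\log^2n$ in place of $Cq$, outside an event of probability smaller than any power of $n$.

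For a uniform orthonormal pair $(a,b)$, one has $\E|b^*Aa|^2=\|A^\circ\|_{\HS}^2/(d^2-1)$. The Paley--Zygmund inequality and \eqref{haar} therefore give
\begin{equation}\label{PZ}
\PP\bigl(|b^*Aa|\ge\|A^\circ\|_{\HS}/(2d)\bigr)\ge c .
\end{equation}

Write $B$ as in \eqref{adm}, and put
\[
B_0=UHV^*,\quad \Pi=1-JJ^*,\quad G_0=(\Y\X-\lambda)^{-1},\quad G_1=(\Y\X+B_0-\lambda)^{-1}.
\]
We regard $\Pi G\Pi$ as an operator on the range of $\Pi$.

\emph{Step 1: choice of the contour.} Let $\rho=c\ell$ with $c$ small. Then, for every $x'\in[x-\eta\ell,x]$, the $\rho$-neighbourhood of $\mathcal C_{x'}$ lies in $\mathcal O$. Put
\[
\Xi(x')=\sum_j\log^+\frac{\rho}{\operatorname{dist}(\lambda_j,\mathcal C_{x'})},
\]
where the sum is over the eigenvalues of both $\Y\X$ and $\Y\X+B_0$. For $\lambda$ within $\rho$ of $\mathcal C_{x'}$,
\[
\operatorname{dist}(\lambda,\mathcal C_{x'})\gtrsim\min\bigl(|4\log\Re\sqrt\lambda-x'|,\ |\log(|\lambda|^2/4)-x'|\bigr).
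\]
So each eigenvalue in $\mathcal O$ contributes $O(1/\eta)$ to the average of $\Xi$ over $x'$, and the others contribute nothing. By Lemma \ref{pot}, we can fix $x'$ with $\E\,\Xi(x')=O(1)$. By unitary invariance, this choice does not depend on $U,V$. With high probability, both spectra are then at distance at least $\ell n^{-o(1)}$ from $\mathcal C$.

\emph{Step 2: bounds for $G_0$ and $G_1$.} Let $(B',G')$ be $(0,G_0)$ or $(B_0,G_1)$. Suppose that $B'+e^{\ii\phi}s\,ab^*\in\mathfrak B$ for all real $\phi$, and put $\varphi(\lambda)=s\,b^*G'a$. The rank-one term multiplies the determinant by $1+e^{\ii\phi}\varphi$. Averaging over $\phi$ gives
\[
\E\log^+|\varphi(\lambda)|=\frac1{2\pi}\int_0^{2\pi}\mathcal U_{B'+e^{\ii\phi}s\,ab^*}(\lambda)\,d\phi-\mathcal U_{B'}(\lambda).
\]
By Lemma \ref{pot}, $\E\int_{\mathcal O}\log^+|\varphi|\,d^2\lambda\lesssim\ell^2$.

On the disc of radius $\rho$ about a point of $\mathcal C$, remove the poles of $\varphi$ by Blaschke factors and apply the sub-mean-value inequality. This gives
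\[
\sup_{\mathcal C}\log^+|\varphi|\le\frac1{\pi\rho^2}\int_{\mathcal O}\log^+|\varphi|\,d^2\lambda+\Xi(x').
\]
The right side has bounded mean. Hence $\sup_{\mathcal C}|\varphi|\le e^{\sqrt{\log n}}$ with high probability. This remains true if $a,b$ are random and independent of $\X,\Y$.

First take $s=\sqrt{n\theta_*}=hn^{o(1)}$. Let $(a,b)$ be a uniform orthonormal pair, in $\C^n$ for $G_0$ and in the range of $\Pi$ for $G_1$. Apply \eqref{PZ}, conditionally on $\X,\Y$, at the point of $\mathcal C$ where the relevant norm is largest. With high probability, on all of $\mathcal C$,
\begin{equation}\label{gen}
\|G_0^\circ\|_{\HS}+\|(\Pi G_1\Pi)^\circ\|_{\HS}\le n^{1+o(1)}/h .
\end{equation}

Next take $s=hn^{-7\ep}$, and let $a,b$ be independent uniform unit vectors in the ranges of $U$ and $V$. The perturbed matrix lies in $\mathfrak B$ by Weyl's inequality and \eqref{H}. With conditional probability at least $c$, we have $|b^*G_1a|\ge\|V^*G_1U\|/(4r)$. So, with high probability, on all of $\mathcal C$,
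\begin{equation}\label{spec}
\|V^*G_1U\|\le n^{C\ep}/h .
\end{equation}

We also need the trace of $G_0$. Apply Lemma \ref{solv}(1) with $r'=0$, exchanging the roles of $\X$ and $\Y$ if $m'<n$. For $0\le s<1$, the mean number of eigenvalues of $\Y\X$ with $|\lambda|^2>1-s$ is
\[
\sum_{j<\min(n,m')}\PP\Bigl(\frac{\Gamma_{n-j}\Gamma_{m'-j}}{nm}>1-s\Bigr)\lesssim ns+\sqrt n,
\]
by Chebyshev's inequality. Hence, for $n^{-1}\le d\le1$,
\[
\E\sum_j\frac1{\max(d,1-|\lambda_j|)}\lesssim n\log n+\frac{\sqrt n}d .
\]
Since $u\gg n^{-1/2}$, we have $x'>0$, so $\mathcal C$ lies outside the unit disc. With $d=\ell n^{-o(1)}$ from Step 1, we get $\sup_{\mathcal C}|\Tr G_0|\le n^{1+o(1)}$ with high probability. Together with \eqref{gen}, this proves (2).

These bounds on $G_0$ are invariant under unitary conjugation, and so is the law of $\Y\X$. We may thus apply \eqref{haar} at each point of a net of $\mathcal C$ of polynomial size. The bounds extend to all of $\mathcal C$, because $\|\partial_\lambda G_0\|\le\|G_0\|^2$. With high probability, on $\mathcal C$,
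\begin{equation}\label{G0}
\begin{gathered}
\|J^*G_0J\|\le n^{C\ep},\qquad \|V^*G_0U\|\le n^{C\ep}/h,\\
\|\Pi G_0J\|_{\HS}+\|J^*G_0\Pi\|_{\HS}\le n^{1/2+C\ep}/h .
\end{gathered}
\end{equation}

\emph{Step 3: from $B_0$ to $B$.} Write $B=U\mathsf AJ^*$ and $B_0=U\mathsf A_0J^*$, where $\mathsf A=[\Delta_2\ \ H+\Delta_1]$ and $\mathsf A_0=[0\ \ H]$. Put $\mathsf K=\mathsf AJ^*G_0U$ and $\mathsf K_0=\mathsf A_0J^*G_0U$. The resolvent identity gives $(1+\mathsf K_0)^{-1}=1-HV^*G_1U$. By \eqref{spec} and \eqref{G0}, on $\mathcal C$,
\[
\|(1+\mathsf K_0)^{-1}\|\le n^{C\ep},\qquad \|\mathsf K-\mathsf K_0\|\le n^{-c_1+C\ep}.
\]
Now $\det(\Y\X+B-\lambda)=\det(\Y\X-\lambda)\det(1+\mathsf K)$. So no eigenvalue meets $\mathcal C$ as the perturbation moves along the segment from $B_0$ to $B$.

It follows that the probabilities in (1) differ by $o(1)$ from those for $B_0$, and the latter do not depend on $U,V$. This applies in particular to $B^\star$ with $\theta'=\theta$, conditionally on its value. Since $x'$ is an edge level, Lemma \ref{gap} proves (1).

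We also have $G=G_0-G_0U(1+\mathsf K)^{-1}\mathsf AJ^*G_0$, and likewise for $G_1$. Here
\[
\|(1+\mathsf K)^{-1}\mathsf A\|\le hn^{C\ep},\qquad
\|(1+\mathsf K)^{-1}\mathsf A-(1+\mathsf K_0)^{-1}\mathsf A_0\|\le hn^{-c_1+C\ep}.
\]
By \eqref{G0}, $\|\Pi(G-G_1)\Pi\|_{\HS}\le n^{1-c_1+C\ep}/h$. Moreover, $\Pi(G-G_0)\Pi$ has rank at most $r$ and norm at most $n^{1+C\ep}/h$. Therefore, on $\mathcal C$,
\begin{equation}\label{blocks}
\begin{gathered}
\|(\Pi G\Pi)^\circ\|_{\HS}\le n^{1+o(1)}/h,\qquad |\Tr\Pi G\Pi|\le n^{1+o(1)},\\
\|\Pi GJ\|_{\HS}+\|J^*G\Pi\|_{\HS}\le n^{1/2+C\ep},\qquad \|J^*GJ\|_{\HS}\le hn^{C\ep}.
\end{gathered}
\end{equation}
In particular, since $h\le n^{1/2-c_0/2}$,
\[
|\Tr\X G\Y|=|n+\lambda\Tr G-\Tr GB|\le n^{1+o(1)} .
\]

\emph{Step 4: the entries.} With high probability, $\|\X\|\lesssim\sqrt{m/n}$ and $\|\Y\|\lesssim1$. Consider the map
\[
(\X,\Y)\mapsto(O'\X O^*,\ O\Y O'^*),
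\]
where $O'$ is any unitary matrix and $O$ is a unitary matrix with $OJ=J$. It preserves the law of $(\X,\Y)$, these two norm bounds and \eqref{blocks}. Take $O,O'$ Haar distributed on their groups. Since $m\le n^{O(1)}$, we may apply \eqref{haar} simultaneously to all entries and to a net of $\mathcal C$.

Put $\pi_i=\|J^*e_i\|$ for $i\le n$, and $\pi_i=0$ for the other indices. The rotation $O$ gives, for $i,j\le n$,
\begin{align*}
\sqrt n\,|G_{ij}|&\le n^{o(1)}\omega^{-1/2}+n^{1/2+C\ep}(\delta_{ij}+\pi_i+\pi_j+h\pi_i\pi_j),\\
\|Ge_j\|+\|e_j^*G\|&\le n^{o(1)}\omega^{-1/2}+n^{C\ep}(1+\sqrt n\,\pi_j).
\end{align*}
The rotation $O'$ controls the other three blocks of \eqref{lin}. Up to a factor $O(\log^2n)$, it bounds $|g_{ij}|$
\begin{itemize}
\item by $\|e_i^*G\|$ in the upper right block;
\item by $\|Ge_j\|$ in the lower left block;
\item by $n^{-1/2}\|G\|_{\HS}+\sqrt m\,(1+|\Tr\X G\Y|/m)\,\delta_{ij}$ in the lower right block.
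\end{itemize}
In all cases,
\[
\sup_{\mathcal C}|g_{ij}|\le n^{o(1)}\omega^{-1/2}+n^{C\ep}\bigl(1+\sqrt{n_i}\,\delta_{ij}+\sqrt n\,(\pi_i+\pi_j+h\pi_i\pi_j)\bigr).
\]
Since $\sum\pi_i^p\le\sum\pi_i^2=2r$, we obtain
\[
\|g\|_{p,\mathcal C}\le n^{o(1)}\omega^{-1/2}+n^{C\ep}\bigl(m^{1/2-1/p}+\omega^{1/2}n^{1-2/p}\bigr).
\]
By assumption, $\omega^{1/2}n^{1-2/p}\le n^{1/2-1/p}$. This proves (3).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{comp}]
Choose an $m^{-8}$-net of $\mathcal C_x$ with $O(m^8)$ points. Let $|\cdot|_q$ be the $\ell^q$ norm on this net, where $q\asymp\log n$ is an even integer so large that $|\cdot|_q\le2|\cdot|_\infty$. For arbitrary values of the entries of $\X,\Y$, define
\[
[g]^p=\sum_{i,j}\frac{|g_{ij}|_q^p}{n_in_j},
\]
with $[g]=\infty$ if $\mathcal L$ is singular at a point of the net. After doubling $D$, it suffices to prove the lemma with the event $\{[g]\le D\}$.

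Let $\chi:[0,\infty]\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Put
\[
F=1_{\mathcal E}(\Y\X+B)\;\chi([g]^p/D^p).
\]

\emph{Smoothness of the cut-off.} By H\"older's inequality, for $j\le3$ the $j$-th derivative of $z\mapsto|z|_q^p$ at $z\ne0$ has norm $O(q^j|z|_q^{p-j})$. Its second-order Taylor remainder for an increment $w$ is therefore $O(q^3|w|_q^p)$. To see this, treat the cases $|w|_q\le|z|_q/2$ and $|w|_q>|z|_q/2$ separately. Now sum over $i,j$ and compose with $\chi$. For $[g],[w]=O(D)$, the function $\chi([g+w]^p/D^p)$ has a Taylor expansion in $w$ with linear term $O(q[w]/D)$, quadratic term $O(q^2[w]^2/D^2)$ and remainder $O(q^C[w]^p/D^p)$.

\emph{Changing one entry.} Let $(k,l)$ be a position in an off-diagonal block of $\mathcal L$, so that $n_kn_l=nm$. Adding $t/\sqrt{n_l}$ to this entry multiplies $\det\mathcal L$ by $1+tg_{lk}/\sqrt{nm}$. It also replaces $g_{ij}$ by
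\begin{equation}\label{update}
g_{ij}-\frac t{\sqrt{nm}}\;\frac{g_{ik}\,g_{lj}}{1+tg_{lk}/\sqrt{nm}} .
\end{equation}
Define
\[
d_{kl}=\frac1{\sqrt{nm}}\Bigl(1+|g_{lk}|_q+\frac1D\Bigl(\sum_i\frac{|g_{ik}|_q^p}{n_i}\Bigr)^{1/p}\Bigl(\sum_j\frac{|g_{lj}|_q^p}{n_j}\Bigr)^{1/p}\Bigr).
\]
The reason for our choice of norm is that, whenever $[g]\le4D$,
\begin{equation}\label{sumd}
\sum_{k,l}d_{kl}^p\lesssim(nm)^{1-p/2}D^p\lesssim n^{-c}.
\end{equation}
In that case we also have $\|\mathcal L^{-1}\|\lesssim m^3$ on the net, since $D\lesssim\sqrt{nm}$. By a Neumann series, $\mathcal L$ is then invertible on all of $\mathcal C_x$, and $\sup_{\mathcal C_x}|g_{lk}|\le1+|g_{lk}|_q$.

Fix all entries except $(k,l)$. Write $F(t)$, $g(t)$ and $d_{kl}(t)$ for the values taken when this entry is $t/\sqrt{n_l}$. Let $\zeta_0$ be a standard complex Gaussian variable.

Suppose first that $[g(0)]\le3D$, and put $s=|t|d_{kl}(0)$. While $s\le1/2$, the determinant does not vanish on $\mathcal C_x$, so the indicator in $F$ is constant. By \eqref{update}, $g(t)-g(0)$ is the sum of a term linear in $t$, a term quadratic in $t$ and a remainder. Their norms are at most $Ds$, $Ds^2$ and $2Ds^3$. Hence there is a polynomial $\mathcal P$ of degree at most two in $t,\bar t$ with
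\[
|F(t)-\mathcal P(t)|\lesssim q^Cs^p .
\]
This bound also holds for $s>1/2$, because $0\le F\le1$ and $|\mathcal P(t)|\lesssim q^2(1+s^2)$. The moments of $\zeta$ and $\zeta_0$ agree up to order two, so
\begin{equation}\label{swap}
|\E F(\zeta)-\E F(\zeta_0)|\lesssim q^C\,\E|\zeta|^p\,d_{kl}(0)^p .
\end{equation}
Furthermore, \eqref{update} and \eqref{sumd} show that
\begin{equation}\label{back}
[g(t)]\le4D\quad\text{and}\quad d_{kl}(0)\le2d_{kl}(t)\qquad\text{for }|t|\le2 .
\end{equation}

Suppose next that $[g(0)]>3D$. Then $F(t)=0$ for $|t|\le\log n$. Otherwise $[g(t)]\le2D$ for some such $t$, and \eqref{update} and \eqref{sumd}, used to move from $t$ to $0$, would give $[g(0)]\le3D$. Since $F\ge0$, in this case
\begin{equation}\label{bad}
\E F(\zeta)-\E F(\zeta_0)\ge-e^{-\log^2n}.
\end{equation}
The same estimates hold with $\bar\zeta$ in place of $\zeta$.

\emph{Interpolation.} For $\nu\in[0,1]$, give each entry independently its non-Gaussian law with probability $\nu$ and its Gaussian law otherwise. Write $\E_\nu$ for the resulting expectation. Then $\frac d{d\nu}\E_\nu F$ is the sum over $(k,l)$ of the one-entry differences above, averaged over the other entries.

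Under $\E_\nu$, the variable $t$ at position $(k,l)$ is independent of the other entries, and $|t|\le2$ with probability at least $3/4$. So \eqref{back} gives
\[
\E_\nu\bigl[d_{kl}(0)^p;\ [g(0)]\le3D\bigr]\lesssim\E_\nu\bigl[d_{kl}^p;\ [g]\le4D\bigr].
\]
Summing \eqref{swap} and \eqref{bad} over $(k,l)$ and using \eqref{sumd}, we conclude that
\[
\frac d{d\nu}\E_\nu F\ge-Cq^C(nm)^{1-p/2}D^p\,\E|\zeta|^p-2nm\,e^{-\log^2n}.
\]
The right side tends to $0$ by \eqref{small}. Integrating over $\nu$ proves the lemma.
\end{proof}

\end{document}
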